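# Sharp condition number bounds for the All-Floating IETI method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The All-Floating IETI method of Bosy, Montardini, Sangalli and Tani solves multi-patch isogeometric elasticity problems through a preconditioned saddle point system, whose condition number is stated to be $O(\ell^2)$, with $\ell=1+\log(H/h)$. We determine its worst-case order in dimension $d=2,3$, for conforming shape-regular patches, quasi-uniform meshes and fixed degree $p$. With signed Boolean constraints and the unscaled Dirichlet preconditioner the order is $\ell^3$, so the stated bound fails. It is $\ell^2$ if the Dirichlet constraints are weighted by $\sqrt2$, and $\ell$ for the scaled preconditioner. The same construction shows that the cubic bound of Mandel and Tezaur for classical FETI is attained. On suitable nested non-conforming meshes, both preconditioners give at least order $(H/h)^{1/2}$. Finally, for polynomial patches, mixed boundary conditions and maximally smooth splines on $p+1$ uniform elements per direction, the condition number is at least $(\pi/2)^{(d-1)p}$ up to a power of $p$, even with exact local solvers.

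**Keywords:** Isogeometric Analysis, domain decomposition, FETI, IETI, lower bounds, Euler spline.

## 1 Introduction

In Isogeometric Analysis [7], a domain is usually assembled from several tensor product spline patches. These are natural subdomains for the FETI method [6] and for its isogeometric counterpart IETI [10]. In the total, or All-Floating, variant [5, 13], Lagrange multipliers enforce the Dirichlet conditions as well as continuity.

This work concerns the All-Floating IETI (AF-IETI) method of Bosy, Montardini, Sangalli and Tani [1], which uses the saddle point formulation of [8] to allow Fast Diagonalization on each patch. Let $\kappa$ be its condition number and $\ell=1+\log(H/h)$. Theorem 1 of [1] states that $\kappa\le C\ell^2$ for the unscaled Dirichlet preconditioner, in a setting that includes nested non-conforming meshes. The dependence of $C$ on the degree $p$ is left open. The experiments in [1], which use a scaled preconditioner, suggest that it is mild.

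We ask whether the exponent can be lowered and whether the constant can be made robust in $p$. There are three results.

* On conforming, shape-regular, quasi-uniform discretizations, the sharp exponent is $3$ for the unscaled preconditioner and the standard signed Boolean constraints. It becomes $2$ when the Dirichlet rows are multiplied by $\sqrt2$, and it is $1$ for the scaled preconditioner (Theorem 1). The constraint matrix is specified in [1] by its kernel and rank, so the first case is a counterexample to [1, Theorem 1].
* On two cubes with suitable nested meshes of ratio two, $\kappa$ grows at least like $(H/h)^{1/2}$ for both preconditioners (Theorem 2).
* On polynomial patches with mixed boundary conditions and uniform simple knots, the best constant grows exponentially in $p$ (Theorem 3). The cause is the coarse projection, which sums B-spline coefficients. The same construction disproves the $p$-independence asserted in [1, Proposition 1] (Corollary 2).

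The closest earlier result is that of Mandel and Tezaur [12]. They bound the condition number of the classical FETI operator with the unscaled preconditioner by $C\ell^3$, and by $C\ell^2$ in special cases, where the parity of the cross points plays a role. Scaling gives $C\ell^2$ in general [9], also for All-Floating methods [13, 14]. Our upper bounds follow the technique of these works. Lower bounds of order $\ell^2$ are known for several substructuring methods [2, 3], and we borrow from them the use of logarithmic test functions. We know of no earlier lower bound of order $\ell^3$ or $\ell^4$ for the FETI operator; we obtain these for the classical and the All-Floating method, respectively. For dual-primal IETI in two dimensions, bounds almost linear in $p$ hold on conforming meshes [17] and, with a one-sided scaling, on nested meshes [19]. Theorems 2 and 3 show that they have no analogue for the method of [1].

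Sections 2 and 3 fix the setting, and Section 4 describes the method and states Theorem 1. Section 5 contains the spectral estimates, and Section 6 draws some conclusions.

## 2 Preliminaries

### 2.1 B-splines

Let $b_1,\dots,b_m$ be the B-splines of degree $p\ge1$ on an open knot vector $\xi_1\le\dots\le\xi_{m+p+1}$. We use the following facts [4]. The integral of $b_i$ is $\delta_i=(\xi_{i+p+1}-\xi_i)/(p+1)$. The derivative of $f=\sum f_ib_i$ has coefficients $p(f_i-f_{i-1})/(\xi_{i+p}-\xi_i)$ in the basis of degree $p-1$. Marsden's identity reads

$$(t-x)^p=\sum_j\psi_j(t)\,b_j(x),\qquad \psi_j(t)=\prod_{i=1}^p(t-\xi_{j+i}).\tag{2.1}$$

Moreover [16], with an absolute constant $C$,

$$C^{-p}\sum\delta_if_i^2\le\|f\|_{L^2}^2\le\sum\delta_if_i^2,\qquad \max|f_i|\le C^p\|f\|_{L^\infty}.$$

### 2.2 Multi-patch domains

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a connected domain made of patches $\Omega^{(k)}=\mathcal F^{(k)}((0,1)^d)$. Each $\mathcal F^{(k)}$ belongs to the tensor product spline space of its patch. A dilation does not change the spectra studied below, so we take the patch size $H$ of order one. The parameter $n\ge1$ plays the role of $H/h$, and $\ell:=1+\log n$. A *face* of a patch has dimension $d-1$, and a *ridge* has dimension $d-2$.

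**Assumption 1.** There is $\alpha\in(0,1]$ such that every $\mathcal F^{(k)}$ and its inverse are $\alpha^{-1}$-Lipschitz, and all non-empty knot spans have length in $[\alpha/n,1/(\alpha n)]$. Interior knots have multiplicity at most $p$. On each patch, Korn's inequality $\min_z\|u-z\|_{H^1}\le\alpha^{-1}\|\varepsilon(u)\|_{L^2}$ holds, where $z$ ranges over the rigid motions.

**Assumption 2 (conformity).** Two closed patches are disjoint or meet in a single common face, edge or vertex, on which they match fully. At most $\alpha^{-1}$ patches contain a given vertex or edge, and they are connected through faces that contain it. The Dirichlet boundary $\partial\Omega_D$ is a non-empty union of closed faces.

We write $X\lesssim Y$ for $X\le C^pY$. Here $C$ depends only on $d$, $\alpha$, the Lamé coefficients, and the constants $\omega$ and $C_0$ of Section 4. In particular, it does not depend on the number of patches. We write $X\simeq Y$ if $X\lesssim Y\lesssim X$.

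We identify a function on a patch with its array of coefficients $(u_i)$. The index box has $m_l$ points in direction $l$, with $\alpha n\le m_l-1\le pn/\alpha$. A boundary index is a *face index* if it lies on one face only, and a *wirebasket index* otherwise. We denote by $u_\Gamma$, $u_F$ and $u_W$ the coefficients on the boundary, on the closed face $F$ and on the wirebasket. The symbol $|\cdot|$ is the Euclidean norm. With $i\sim j$ denoting neighbouring indices, set

$$|u|_1^2:=n^{2-d}\sum_{i\sim j}|u_i-u_j|^2,\qquad \|u\|_1^2:=|u|_1^2+n^{-d}\sum_i|u_i|^2 .$$

The facts of Section 2.1, applied in each direction to $\widehat u=u\circ\mathcal F^{(k)}$, give

$$\|\partial_l\widehat u\|_{L^2}^2\simeq n^{2-d}\sum_i|u_{i+e_l}-u_i|^2,\qquad \|u\|_{H^1}^2\simeq\|u\|_1^2.\tag{2.2}$$

On several patches, squared norms are summed. The next lemma collects the usual substructuring tools [20, Chapter 4] in the form we need.

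**Lemma 1.** *Under Assumption 1, on each patch,*

$$n^{1-d}|u_\Gamma|^2\lesssim\|u\|_1^2,\qquad n^{2-d}|u_W|^2\lesssim\ell\,\|u\|_1^2.\tag{2.3}$$

*For each face $F$ there is an array $\theta_F$, equal to $1$ at the face indices of $F$ and to $0$ at all other boundary indices, such that the entrywise product satisfies*

$$\|\theta_Fu\|_1^2\lesssim\ell^2\|u\|_1^2,\qquad \|\theta_Fu\|_1^2\lesssim\|u\|_1^2+\ell\max_i|u_i|^2.\tag{2.4}$$

*The array $\theta_Fu$ can be mirrored, with the same norm, into a patch that matches along $F$.*

*Proof.* The first bound follows from the Cauchy–Schwarz inequality along lines of indices. On a square lattice of side $N$, the discrete Sobolev inequality [20, Chapter 4] states that

$$\max|u_i|^2\le C(1+\log N)\Big(\sum_{i\sim j}|u_i-u_j|^2+N^{-2}\sum|u_i|^2\Big).$$

We apply it with $N=\lceil\alpha n\rceil$ to squares in the two-dimensional slices normal to a ridge. Summation over the slices gives the second bound.

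Let $D_F(i)$ be the lattice distance to $F$. Let $D'(i)$ be the minimum of $N$ and of $D_{F'}(i)$ over the faces $F'$ adjacent to $F$. Set $\theta_F=(1-D_F/D')_+$, with $\theta_F=0$ where $D'=0$. This array has the required boundary values. It vanishes for $D_F\ge N$, which permits mirroring. Neighbouring values differ by at most $C/(1+D_F+D')$, so

$$\|\theta_Fu\|_1^2\lesssim\|u\|_1^2+n^{2-d}\sum_{F'}\sum_i\frac{|u_i|^2}{(1+D_F(i)+D_{F'}(i))^2}.$$

On each slice normal to $F\cap F'$ the weights have sum $\lesssim\ell$. Bounding $|u_i|$ by the Sobolev inequality on the slice, or by its maximum, gives (2.4). ∎

## 3 Model problem and its discretization

For fixed Lamé coefficients $\mu>0$ and $\lambda\ge0$, let

$$a(u,v):=\sum_k\int_{\Omega^{(k)}}2\mu\,\varepsilon(u):\varepsilon(v)+\lambda\,(\nabla\cdot u)(\nabla\cdot v)\,dx .$$

Let $A$ be its matrix on the product of the vector-valued patch spaces, without continuity or boundary conditions. Then $\ker A$ consists of the patchwise rigid motions. By Korn's inequality and (2.2), for every $u$ there is $z\in\ker A$ such that, on each patch,

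$$\|u-z\|_1^2\lesssim a(u,u).\tag{3.1}$$

**Lemma 2.** *Under Assumption 1, for every face $F$ of a patch, every rigid motion $z$ and every $u$ on that patch,*

$$\max_i|z_i|^2+\|z\|_1^2\lesssim n^{1-d}|z_F|^2,\tag{3.2}$$

$$\|u\|_1^2\lesssim a(u,u)+n^{1-d}|u_F|^2.\tag{3.3}$$

*Proof.* The zeros of a non-zero rigid motion lie in an affine space of dimension $d-2$, which cannot contain a face. Modulo translations, the bi-Lipschitz maps of Assumption 1 form a compact set for uniform convergence. Hence $\|z\|_{W^{1,\infty}(\Omega^{(k)})}\le C\|z\|_{L^2(F)}$, with $C$ depending only on $\alpha$ and $d$. The stability of the basis gives (3.2). For (3.3), take $z$ from (3.1), and bound it by (3.2) and (2.3), using $|z_F|\le|u_F|+|(u-z)_F|$. ∎

Let $S$ be the Schur complement of $A$ on the boundary coefficients. For a boundary vector $v$ we set

$$|v|_S^2:=v^TSv=\min_{u_\Gamma=v}a(u,u),\qquad \|v\|_\Gamma^2:=\min_{u_\Gamma=v}\|u\|_{H^1}^2 .$$

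Extension by zero coefficients shows that

$$|v|_S^2\lesssim\|v\|_\Gamma^2\lesssim n^{2-d}|v|^2.\tag{3.4}$$

## 4 All-Floating IETI method

Continuity and the Dirichlet conditions are written as $Bu=0$, where $B$ has full row rank and $\ker B\ne\{0\}$. Since $B$ involves only boundary coefficients, we use the same letter for its restriction to them. Let $\Lambda$ be the Euclidean orthogonal complement of $B(\ker A)$, which is denoted by $\ker(\mathbf G^T)$ in [1]. Let $\mathcal P_\chi$ and $\mathcal P_u$ be the Euclidean projections onto $\Lambda$ and $\operatorname{range}A$. AF-IETI is MINRES on $\operatorname{range}A\times\Lambda$, with matrix and preconditioner

$$\mathcal A=\begin{bmatrix}A&B^T\mathcal P_\chi\\ \mathcal P_\chi B&0\end{bmatrix},\qquad \mathcal B^{-1}=\begin{bmatrix}\mathcal P_uP_A^{-1}\mathcal P_u&\\&\mathcal P_\chi P_S\mathcal P_\chi\end{bmatrix}.$$

Its condition number $\kappa$ is the ratio of the largest to the smallest modulus of the eigenvalues of $\mathcal B^{-1}\mathcal A$.

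Here $P_S=B_*S_*B_*^T$, and there are two choices of $B_*$. The *unscaled* preconditioner, which is the one in [1, Theorem 1], has $B_*=B$. The *scaled* preconditioner of [1, Remark 1] has $B_*=(BB^T)^{-1}B$.

**Assumption 3 (local solvers).** The matrices $P_A$ and $S_*$ are symmetric, and there is $C_0$, independent of $n$ and $p$, such that

$$C_0^{-1}\|u\|_{H^1}^2\le u^TP_Au\le C_0\|u\|_{H^1}^2,\qquad C_0^{-1}|v|_S^2\le v^TS_*v\le C_0\|v\|_\Gamma^2 .$$

For the exact solvers of [1], $P_A$ is $A$ plus a scaled mass matrix and $S_*=S$, and the assumption follows from Korn's inequality. It also holds for the Fast Diagonalization solvers analysed in [1, Section 5.2.2]. These replace $A$ by a matrix $\widehat A$ equivalent to the $H^1$ seminorm, and $S$ by its Schur complement $\widehat S$. We do not consider the additional diagonal scaling of [1, Section 5.2.3].

Define the minimal energy of a jump $g$ by

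$$E(g):=\min\{a(w,w):Bw=g\}.$$

Adding rigid motions to $w$ shows that $E(\mathcal P_\chi g)=E(g)$. On $\Lambda$, the form $E$ is that of the inverse of the FETI operator $\mathcal P_\chi BA^+B^T$, where $+$ denotes the pseudoinverse. The extreme eigenvalues of the preconditioned FETI operator are therefore

$$\sigma_{\min}=\min_{0\ne g\in\Lambda}\frac{g^TP_Sg}{E(g)},\qquad \sigma_{\max}=\max_{0\ne g\in\Lambda}\frac{g^TP_Sg}{E(g)}.$$

For the unscaled preconditioner $\sigma_{\min}>0$, since $B^Tg\perp\ker S$ for $g\in\Lambda$. For the scaled one, $BB_*^Tg=g$ gives $E(g)\le|B_*^Tg|_S^2$, that is,

$$\sigma_{\min}\ge C_0^{-1}.\tag{4.1}$$

The next lemma is a standard saddle point computation, cf. [15].

**Lemma 3.** *Under Assumptions 1 and 3, with $c,C>0$ independent of $n$, $p$, $B$ and $P_S$,*

$$c\,\frac{1+\sqrt{\sigma_{\max}}}{\min\{1,\sigma_{\min}\}}\le\kappa\le C\,\frac{1+\sqrt{\sigma_{\max}}}{\min\{1,\sigma_{\min}\}}.$$

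*Proof.* The inverse of $\mathcal P_uP_A^{-1}\mathcal P_u$ on $\operatorname{range}A$ has the form $\min_{z\in\ker A}(u+z)^TP_A(u+z)$. By Korn's inequality, this is equivalent to $a(u,u)$, uniformly in $n$ and $p$.

The largest eigenvalue modulus of $\mathcal B^{-1}\mathcal A$ is $\sup|x^T\mathcal Ax|/x^T\mathcal Bx$. The reciprocal of the smallest is $\sup|x^T\mathcal A^{-1}x|/x^T\mathcal B^{-1}x$. So both change by bounded factors if the first block of $\mathcal B^{-1}$ is replaced by $A^+$.

After this replacement, the eigenvalues are $1$ and $\frac12(1\pm\sqrt{1+4\sigma})$, where $\sigma$ runs over the preconditioned FETI eigenvalues. The positive root is comparable to $1+\sqrt\sigma$. The modulus of the negative root is comparable to $\min\{\sigma,\sqrt\sigma\}$. ∎

On conforming meshes, matching boundary indices of different patches are *copies* of one *node*. A node on a closed Dirichlet face is a Dirichlet node.

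**Assumption 4 (constraints).** The matrix $B$ has one block $B_x$ for each node $x$, the same for all components. Each row is either the difference of two copies or $\omega$ times one copy, for a fixed $\omega>0$. The kernel of $B_x$ is trivial at Dirichlet nodes and consists of the constants at all other nodes.

The standard signed Boolean matrix has $\omega=1$. Put $Q:=B^TB$. At a non-Dirichlet node, the rows of $B_x$ form a spanning tree on the copies, and the block $Q_x$ is its graph Laplacian. At face nodes,

$$Q_x=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\ \text{(interface)},\qquad Q_x=\omega^2\ \text{(Dirichlet)},\qquad Q_x=0\ \text{(Neumann)}.\tag{4.2}$$

Two local configurations produce small eigenvalues.

* A *clamped ridge* belongs to exactly two patches. They share a face containing it, and their two other faces containing it are Dirichlet faces.
* Consider an interior ridge surrounded by an even number $q$ of patches, numbered cyclically, and let $s=((-1)^k)_{k=1}^q$. The ridge is *unbalanced* if $Q_xs\ne2s$ at each of its nodes, apart from its end points when $d=3$.

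The equality $Q_xs=2s$ means that every patch has exactly one tree neighbour of the opposite parity. For $q\ge4$ it fails for the chain $1,2,\dots,q$ and for every star. The subdivided cubes in the scalability test of [1] have clamped ridges, and with either of these trees they also have unbalanced ridges.

**Theorem 1.** *Let Assumptions 1–4 hold. The upper bounds below hold for all $n$, and the lower bounds for $n\ge n_0(p)$.*

1. *For the unscaled preconditioner, $\kappa\lesssim\ell^3$. If $\omega^2\ne2$ and there is a clamped ridge, then $\kappa\simeq\ell^3$ and $\sigma_{\max}/\sigma_{\min}\simeq\ell^4$.*
2. *For the unscaled preconditioner with $\omega^2=2$, $\kappa\lesssim\ell^2$. If there is an unbalanced ridge, then $\kappa\simeq\ell^2$ and $\sigma_{\max}/\sigma_{\min}\simeq\ell^3$.*
3. *For the scaled preconditioner, $\kappa\lesssim\ell$. If there are at least two patches, then $\kappa\simeq\ell$.*

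*Proof.* Combine Lemma 3 and (4.1) with Propositions 1 and 2 below. ∎

## 5 Spectral estimates

We set $K:=B_*^TB$. This matrix is $Q$ in the unscaled case and the projection $Q^+Q$ in the scaled case. Assumptions 1–4 are in force in Sections 5.1 and 5.2.

### 5.1 Upper bounds

**Lemma 4.** *Let $M$ be one of $Q$, $Q^+Q$ and $Q^+$. For all $u$ and all $z\in\ker A$,*

$$\|Mu_\Gamma\|_\Gamma^2\lesssim\ell^2\|u\|_1^2,\qquad \|Mz_\Gamma\|_\Gamma^2\lesssim\ell\,n^{1-d}|Bz|^2.$$

*Proof.* By (4.2), at the face nodes of $F$ the vector $Mu_\Gamma$ is a fixed multiple of the jump of $u$, a fixed multiple of $u$, or zero. We extend this part by means of $\theta_Fu$ and the mirror image of the corresponding array of the neighbour. We extend the wirebasket part by zero. The blocks $M_x$ range over a finite set, so (2.3), (2.4) and (3.4) give the first bound.

For the second, define the rigid motion $y^F=z^{(k)}-z^{(j)}$ for an interface between patches $k$ and $j$, and $y^F=z^{(k)}$ for a Dirichlet face of patch $k$. At each node $x$ of the closed face, the description of $\ker B_x$ gives $|y^F_x|\lesssim|B_xz_x|$. By (3.2),

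$$\sum_F\Big(\max_i|y^F_i|^2+\|y^F\|_1^2\Big)\lesssim n^{1-d}|Bz|^2.$$

The second inequality in (2.4) now bounds the face parts. At a wirebasket node, $M_x$ vanishes on $\ker B_x$, and the connectivity in Assumption 2 gives $|M_xz_x|\lesssim\sum_{F\ni x}|y^F_x|$. Each face has $\lesssim n^{d-2}$ such nodes, so (3.4) bounds the wirebasket part. ∎

**Proposition 1.** *For both preconditioners, $\sigma_{\max}\lesssim\ell^2$. For the unscaled one, $\sigma_{\min}\gtrsim\ell^{-2}$, and $\sigma_{\min}\gtrsim\ell^{-1}$ if $\omega^2=2$.*

*Proof.* Let $g\in\Lambda$. By (3.1), a minimizer for $E(g)$ can be written as $u+z$, with $z\in\ker A$ and $\|u\|_1^2\lesssim E(g)$. Since $g=Bu+Bz$ is orthogonal to $Bz$, we have $|Bz|\le|Bu|$. Lemma 4 and (2.3) yield

$$\|B_*^Tg\|_\Gamma^2=\|Ku_\Gamma+Kz_\Gamma\|_\Gamma^2\lesssim\ell^2\|u\|_1^2+\ell n^{1-d}|u_\Gamma|^2\lesssim\ell^2E(g).$$

Now let $v=B^Tg$, and let $u$ be its extension of minimal energy. Since $v\perp z_\Gamma$ for all $z\in\ker A$, we have $|v|\le|(u-z)_\Gamma|$. Then (3.1), (2.3) and (3.3) give $\|u\|_1^2\lesssim|v|_S^2$. As $BQ^+v=g$, Lemma 4 implies

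$$E(g)\lesssim\|Q^+v\|_\Gamma^2\lesssim\ell^2|v|_S^2 .$$

If $\omega^2=2$, every non-zero eigenvalue in (4.2) equals $2$. Since $v\in\operatorname{range}Q$, the vector $Q^+v-\frac12v$ is then supported on the wirebasket. By (3.4) and (2.3), $\|Q^+v\|_\Gamma^2\lesssim\ell\|u\|_1^2$. ∎

### 5.2 Lower bounds

Fix a ridge and let $n$ be large. In each patch containing the ridge we use indices $(r,r',t)$. Here $r$ and $r'$ are the distances to the two faces that contain it, and $t\in\{0,\dots,m-1\}$ runs along it. Set

$$\varphi(r,r',t):=\zeta(\max\{r,r'\})\,\beta(t),\qquad \zeta(r):=\Big(1-\frac{2\log(1+r)}{\log n}\Big)_+,$$

where $\beta(t)=\min\{t,m-1-t\}/n$. For $d=2$ the index $t$ is absent and $\beta=1$.

The array $\varphi$ is supported in $r,r'<\sqrt n$ and vanishes on the faces that do not contain the ridge. In each slice, $2(r+1)$ links join level $r$ to level $r+1$, and $\zeta(r)-\zeta(r+1)\le2/((r+1)\log n)$. The other terms of $\|\varphi\|_1^2$ are $\lesssim n^{-1}$. Also $n^{2-d}\sum_t\beta(t)^2\simeq1$, and $\zeta(r)\ge\frac12$ for $1+r\le n^{1/4}$. Therefore

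$$\|\varphi\|_1^2\lesssim\ell^{-1},\qquad n^{1-d}|\varphi_\Gamma|^2\lesssim n^{-1/2},\qquad n^{2-d}\sum_t\sum_{r\ge1}\frac{\zeta(r)^2\beta(t)^2}{r}\gtrsim\ell.\tag{5.1}$$

For an array $u$, let $\Delta u(r,t):=u(0,r,t)-u(r,0,t)$. The two indices are joined through $(r,r,t)$ by a path of $2r$ links, and these paths are disjoint. Hence

$$n^{2-d}\sum_t\sum_{1\le r\le\sqrt n}\frac{|\Delta u(r,t)|^2}{r}\le2|u|_1^2.\tag{5.2}$$

**Proposition 2.** *Let $n\ge n_0(p)$.*

1. *If there are at least two patches, then $\sigma_{\max}\gtrsim\ell^2$ for both preconditioners.*
2. *If $\omega^2\ne2$ and there is a clamped ridge, then $\sigma_{\min}\lesssim\ell^{-2}$ for the unscaled preconditioner.*
3. *If there is an unbalanced ridge, then $\sigma_{\min}\lesssim\ell^{-1}$ for the unscaled preconditioner.*

*Proof.* By (5.1), each vector $g$ constructed below satisfies $n^{1-d}|g|^2\lesssim n^{-1/2}$. Write $\mathcal P_\chi g=g-Bz$, with $z\in\ker A$ and $|Bz|\le|g|$. Then Lemma 4 gives

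$$E(\mathcal P_\chi g)=E(g),\qquad \|B_*^T\mathcal P_\chi g-B_*^Tg\|_\Gamma^2\lesssim\ell n^{-1/2}=o(\ell^{-1}).\tag{5.3}$$

So it suffices to estimate $E(g)$ and the norms of $B_*^Tg$, without requiring $g\in\Lambda$.

*Part 1.* Take a ridge of a face $F$ shared by patches $k$ and $j$. Let $w=\varphi e_1$ on patch $k$ and $w=0$ elsewhere, and put $g=Bw$. Then $E(g)\lesssim\ell^{-1}$.

On patch $j$, the vector $B_*^Tg=Kw_\Gamma$ equals $-\varphi e_1$ or $-\frac12\varphi e_1$ at the face nodes of $F$. It vanishes at the face nodes of the other face through the ridge. By (5.1) and (5.2), each extension $u$ to patch $j$ has $|u|_1^2\gtrsim\ell$. By (3.3), $a(u,u)\gtrsim\ell$ for large $n$. Thus $|B_*^Tg|_S^2\gtrsim\ell$.

*Part 2.* Number the two patches $1$ and $2$, and let their common face be $r'=0$ in both. Let $v=\varphi_\Gamma e_1$ on patch 1, $v=-\varphi_\Gamma e_1$ on patch 2, and $v=0$ elsewhere. At every non-Dirichlet node the copies of $v$ sum to zero. Hence $v=B^Tg$ for some $g$ with $|g|\lesssim|v|$, and $\|v\|_\Gamma^2\lesssim\ell^{-1}$.

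Let $Bw=g$, so that $Qw_\Gamma=v$. By (4.2), at the face nodes of the two Dirichlet faces we have $w^{(1)}=\omega^{-2}\varphi e_1$ and $w^{(2)}=-\omega^{-2}\varphi e_1$. At those of the common face, $w^{(1)}-w^{(2)}=\varphi e_1$. Consequently, for $1\le r\le\sqrt n$ and $\beta(t)\ne0$,

$$\Delta w^{(1)}(r,t)-\Delta w^{(2)}(r,t)=\Big(\frac2{\omega^2}-1\Big)\zeta(r)\beta(t)\,e_1 .$$

By (5.1) and (5.2), $|w^{(1)}|_1^2+|w^{(2)}|_1^2\gtrsim\ell$. On each of the two Dirichlet faces, $|w_F|\lesssim|g|$. So (3.3) gives $a(w,w)\gtrsim\ell$ for large $n$, that is, $E(g)\gtrsim\ell$.

*Part 3.* Let $v^{(k)}=s_k\varphi_\Gamma e_1$ on the $q$ patches around the ridge, and $v=0$ elsewhere. Since $q$ is even, the copies sum to zero at every node. Again $v=B^Tg$, with $|g|\lesssim|v|$ and $\|v\|_\Gamma^2\lesssim\ell^{-1}$.

Let $Bw=g$, and put $y^{(k)}=w^{(k)}-\frac12s_k\varphi e_1$ for $k=1,\dots,q$. By (4.2), $y$ has no jump at the face nodes of the faces through the ridge. At the ridge node $x$ with index $t$, however,

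$$Q_xy_x=\beta(t)\big(s-\tfrac12Q_xs\big)e_1 .$$

For $\beta(t)\neq0$, the bracket is a non-zero integer vector. Since $Q_x$ annihilates constants, two consecutive copies of $y_x$ differ by $\gtrsim\beta(t)$. Their jump vanishes at the adjacent face node. A single rigid motion $z_0$ has no jumps, so for every such $z_0$,

$$\sum_{k=1}^q|y^{(k)}-z_0|_1^2\gtrsim n^{2-d}\sum_t\beta(t)^2\gtrsim1 .$$

Choose $z_0$ by applying (3.1) to $y^{(1)}$. The jumps of $y$ on the closed common faces have norm $\lesssim|g|+|v|$. Applying (3.3) and (2.3) successively to $y^{(2)}-z_0,\dots,y^{(q)}-z_0$, we find

$$\sum_{k=1}^q\|y^{(k)}-z_0\|_1^2\lesssim a(y,y)+n^{-1/2}.$$

Thus $a(y,y)\gtrsim1$. Since $\|\varphi\|_1^2\lesssim\ell^{-1}$, we conclude that $E(g)\gtrsim1$ for large $n$. ∎

Parts 1 and 3 do not use the Dirichlet multipliers, and this settles the classical case.

**Corollary 1.** *Let $\partial\Omega_D=\partial\Omega$, and suppose that there is an unbalanced ridge. Consider classical FETI, with the Dirichlet conditions built into the local spaces, non-redundant Boolean constraints, the Euclidean coarse projection and the preconditioner $BSB^T$. Its condition number is $\gtrsim\ell^3$ for $n\ge n_0(p)$. Taking $p=1$, the exponent $3$ of [12] cannot be lowered.*

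*Proof.* Extend classical multipliers by zero on the rows of the Dirichlet nodes. This preserves $|B^Tg|_S$. It also preserves $E(g)$, since $B_x$ is injective at those nodes. The classical kernel is a subspace of $\ker A$ on which the added rows vanish, so (5.3) holds for the classical projection. The vectors of Parts 1 and 3, built on the unbalanced ridge, vanish on the added rows. They give $\sigma_{\max}\gtrsim\ell^2$ and $\sigma_{\min}\lesssim\ell^{-1}$. ∎

**Remark 1.** The condition on the trees cannot be dropped. Let $d=2$, $\partial\Omega_D=\partial\Omega$ and $B_x=\sqrt2\,I$ at all Dirichlet nodes, and suppose that no ridge is unbalanced. In the proof of Proposition 1, $Q^+v-\frac12v$ is then supported at the interior vertices.

At the face nodes next to such a vertex $x$, the two copies of $v$ are opposite. So $|v_x^{(k)}+v_x^{(k+1)}|\le|u^{(k)}|_1+|u^{(k+1)}|_1$. Up to errors of this size, each component of $v_x$ is a multiple of $s$ if $q$ is even, and zero if $q$ is odd. Since $Q_x^+s=\frac12s$, we get $\sigma_{\min}\gtrsim1$. For four squares around a point, numbered cyclically, the chain $1,2,4,3$ thus gives $\kappa\simeq\ell$, while the chain $1,2,3,4$ gives $\kappa\simeq\ell^2$.

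### 5.3 Non-conforming meshes

Let $\Omega^{(1)}=(0,1)^d$ and $\Omega^{(2)}=\Omega^{(1)}-e_d$, parametrized by translations, and let $F$ be their common face. The Dirichlet face is $x_d=1$, with one Boolean row per coefficient. Start from uniform knot vectors with $n$ spans and simple interior knots. Then bisect every $(p+2)$-th span in the direction $x_1$ of $\Omega^{(2)}$. Assumption 1 holds, and the meshes are nested, as allowed in [1]. The interface rows of $B$ are $Tw^{(1)}_F-w^{(2)}_F$, where $T$ is the knot insertion matrix.

**Theorem 2.** *In this example, under Assumption 3 and for $n\ge n_0(p)$, both preconditioners have $\kappa\gtrsim\sqrt n$. The scaled one has $\kappa\simeq\sqrt n$.*

*Proof.* Inserting one knot replaces $p+1$ consecutive coefficients by $p+2$ convex combinations of them [4]. Along each line in the direction $x_1$, the matrix $T$ is therefore block diagonal. Away from the ends, non-negative blocks $T_0$ of size $(p+2)\times(p+1)$ with unit row sums alternate with scalar blocks equal to $1$.

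Suppose that $w$ vanishes on $\Omega^{(2)}$. On the face $F$ of $\Omega^{(1)}$, the vector $Kw_\Gamma$ is

$$T^TTw_F\ \ \text{(unscaled)},\qquad w_F-(I+T^TT)^{-1}w_F\ \ \text{(scaled)}.$$

Suppose further that a component of $w_F$ equals $1$ on a block $T_0$ and on the next scalar block.

* In the unscaled case, the scalar block gives the value $1$. The $p+1$ entries of $T_0^TT_0\mathbf 1$ sum to $p+2$, so one of them is at least $1+1/(p+1)$.
* In the scaled case, the scalar block gives $\frac12$. For $c=(I+T_0^TT_0)^{-1}\mathbf 1$, the $2p+3$ entries of $c$ and $T_0c$ sum to $p+1$. Each is at least $\min c$, so $\min c\le\frac12-\frac1{4p+6}$.

In both cases, two neighbouring coefficients of $Kw_\Gamma$ in this group differ by at least $((p+1)(4p+6))^{-1}$.

Fix $d(d+1)+1$ Lipschitz functions on $[0,1]^d$ with disjoint supports. Choose them to vanish at $x_d=1$, and each to equal $1$ on some $(d-1)$-dimensional cube in $F$. Sample them on the uniform grid of indices and multiply by $e_1$. Since $\dim\ker A=d(d+1)$, some linear combination $w$, whose largest coefficient has modulus one, satisfies $g:=Bw\in\Lambda$. Clearly $E(g)\lesssim1$.

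The first component of $w_F$ is $\pm1$ on one of the cubes, which contains $\gtrsim n^{d-1}$ disjoint groups as above. By (2.2), each extension $u$ of $Kw_\Gamma$ satisfies

$$a(u,u)\ge2\mu\|\partial_1u_1\|_{L^2}^2\gtrsim n^{2-d}n^{d-1}=n .$$

Hence $\sigma_{\max}\gtrsim n$.

Conversely, by (3.1), any $g\in\Lambda$ equals $\mathcal P_\chi Bu$ for some $u$ with $\|u\|_1^2\lesssim E(g)$. Since $BB^T\ge I$ and $\|B\|\lesssim1$, (3.4) and (2.3) give $\|B_*^Tg\|_\Gamma^2\lesssim n^{2-d}|u_\Gamma|^2\lesssim nE(g)$. Lemma 3 and (4.1) complete the proof. ∎

### 5.4 Dependence on the degree

In this section $c$ and $C$ are positive constants independent of both $n$ and $p$.

The projection $\mathcal P_\chi$ tests jumps against rigid motions by summing coefficients. On a uniform mesh, this sum is a multiple of the integral, apart from an end correction. We show that the correction can be exponentially large. The example is the Euler spline [18]. Its coefficients are known to be large, but they alternate in sign, so the task is to control their cancellation.

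**Lemma 5.** *Let $p\ge p_0$ and $n\ge p+1$, with $n+p$ odd. On the uniform open knot vector of $[0,1]$ with $n$ spans and simple interior knots, there is a spline $f=\sum f_jb_j$ with $f(0)=f(1)=0$ and*

$$\|f\|_{L^\infty}\le C,\qquad \|f'\|_{L^2}\le Cn,\qquad \Big|\sum_jf_j\Big|\ge\frac cp\Big(\frac\pi2\Big)^p .$$

*Proof.* We work on $[0,n]$ with integer knots, and put $\nu=p+1$ and $m=n+p$. Define

$$f(x):=\frac{\pi^p}{p!}\int_{\operatorname{Re}t=k+1/2}\frac{(t-x)^p}{i\sin\pi t}\,dt\qquad\text{for }x\in[k,k+1].$$

By the residue theorem, the two pieces adjacent to $k$ differ by a multiple of $(k-x)^p$. So $f$ is a real spline of class $C^{p-1}$. Changes of variable give $f(x+1)=-f(x)$ and $f(1-x)=(-1)^pf(x)$. Since $n+p$ is odd, $f(n-x)=f(x)$, and so $f_j=f_{m+1-j}$.

For $t=\frac12+iy$ we have $\sin\pi t=\cosh\pi y$, and for every integer $k\ge0$,

$$\int_{\mathbb R}\frac{|t|^k}{\cosh\pi y}\,dy\le4\int_0^\infty(y+\tfrac12)^ke^{-\pi y}\,dy\le C\,\frac{k!}{\pi^k}.\tag{5.4}$$

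Since $|t-x|\le|t|$ on $[0,1]$, it follows that $|f|+|f'|\le C$. The sign alternation gives $|\int_0^nf|\le C$. As $\int b_j=\min\{j,\nu,m+1-j\}/\nu$, we obtain

$$\sum_jf_j=\int_0^nf+2Z,\qquad Z:=\sum_{j=1}^p\Big(1-\frac j\nu\Big)f_j .$$

*A closed form for $Z$.* By (2.1), for $j\le\nu$,

$$f_j=\frac{\pi^p}{p!}\int_{\operatorname{Re}t=1/2}\frac{\psi_j(t)}{i\sin\pi t}\,dt,\qquad \psi_j(t)=t^{\nu-j}(t-1)\cdots(t-j+1).$$

The sum of the $\psi_j/t^p$ is a truncation of Ramanujan's $Q$-function [11, §1.2.11.3], which suggests the following integrals. For $\tau=\operatorname{Re}t>0$, let

$$L_j(t):=\int_0^\infty k_j(x)\,dx,\qquad k_j(x):=(1+x/t)^{t-j}e^{-x}.$$

We have $k_j'/k_j=-(j+x)/(t+x)$. For $\tau\le j$, its real part is at most $-\tau^2/|t|^2$. Hence

$$|k_j(x)|\le e^{-x\tau^2/|t|^2},\qquad |L_j(t)|\le|t|^2/\tau^2\qquad(0<\tau\le j).\tag{5.5}$$

Integration by parts gives $L_j=1+\frac{t-j}tL_{j+1}$, while $\psi_{j+1}=\frac{t-j}t\psi_j$. Thus $\psi_j=\psi_jL_j-\psi_{j+1}L_{j+1}$ and $j\psi_j=t(\psi_j-\psi_{j+1})$. Both sums telescope:

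$$\sum_{j=1}^p\Big(1-\frac j\nu\Big)\psi_j=t^p\Big(L_1-\frac t\nu\Big)-\frac1\nu\,\psi_\nu\,\rho,\qquad \rho(t):=\nu L_\nu(t)-t .$$

By (5.4) and (5.5), the first term contributes $O(p^2)$ to $Z$.

*The second term.* The reflection formula gives $\psi_\nu(t)/\sin\pi t=(-1)^p\,\Gamma(t)\Gamma(\nu-t)/\pi$. In the strip $\frac12\le\tau\le\frac\nu2$, this function is analytic and decays exponentially, and $\rho$ is analytic with polynomial growth. We may therefore move the contour to $\tau=\nu/2$. Fourier inversion of the beta integral yields

$$\int_{\mathbb R}|\Gamma(\tfrac\nu2+iy)|^2e^{i\vartheta y}\,dy=\pi\,p!\,2^{-p}\cosh(\vartheta/2)^{-\nu}.$$

So $|\Gamma(\frac\nu2+iy)|^2/(\pi\,p!\,2^{-p})$ is the density of a sum $Y$ of $\nu$ independent variables with density $1/\cosh\pi y$. Consequently

$$Z=\frac{(-1)^{p+1}}\nu\Big(\frac\pi2\Big)^p\,\mathbb E\,\rho\big(\tfrac\nu2+iY\big)+O(p^2).$$

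From $1=-\int_0^\infty k_\nu'=\int_0^\infty\frac{\nu+x}{t+x}k_\nu\,dx$ we get

$$\rho(t)=\int_0^\infty\frac{\nu-t}{t+x}\,x\,k_\nu(x)\,dx .$$

For $t=\frac\nu2+iy$ we have $|\nu-t|=|t|\le|t+x|$, and (5.5) gives $|\rho(t)|\le(1+4y^2/\nu^2)^2$. If $\nu\to\infty$ and $y/\nu\to0$, dominated convergence gives $\rho(t)\to\int_0^\infty xe^{-2x}dx=\frac14$. The variable $Y/\nu$ tends to zero in probability and has bounded eighth moment. Hence $\mathbb E\rho\to\frac14$ and, uniformly in $n$,

$$\Big|\sum_jf_j\Big|=\frac{1+o(1)}{2(p+1)}\Big(\frac\pi2\Big)^p .$$

Finally, subtract $f(0)(b_1+b_m)$ from $f$. This changes the sum by $O(1)$, and $\|b_1'\|_{L^2}^2=\|b_m'\|_{L^2}^2=p^2/(2p-1)\le n$. Rescaling to $[0,1]$ gives the result. ∎

**Theorem 3.** *Fix a domain with polynomial patch parametrizations and at least one Neumann face, and let Assumptions 1–4 hold. Use in every direction the knot vector of Lemma 5, with $p$ large, $n\ge p+1$ and $n+p$ odd. Then, for both preconditioners,*

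$$\kappa\ge\frac{c}{\sqrt n}\left(\frac{(\pi/2)^p}{p\,n}\right)^{d-1},$$

*where $c$ may depend on the domain. In particular, $\kappa\ge c\,p^{3/2-2d}(\pi/2)^{(d-1)p}$ for $n=p+1$.*

*Proof.* As a space of functions, $\ker A$ does not depend on $n$ or $p$. Fix a norm $\|\cdot\|$ on it. We first show that

$$\|z\|\le C\,|Kz_\Gamma|_S\qquad\text{for all }z\in\ker A.\tag{5.6}$$

Let $F^\circ$ be the image of $[\frac13,\frac23]^{d-1}$ in a face $F$. The wirebasket basis functions vanish there. By (4.2), the trace of $(Kz_\Gamma)^{(k)}$ on $F^\circ$ is a rigid motion $y^{k,F}$. It is a fixed positive multiple of $z^{(k)}-z^{(j)}$ on an interface, a fixed positive multiple of $z^{(k)}$ on a Dirichlet face, and zero on a Neumann face.

By Korn's inequality and the trace theorem, the motions $y^{k,F}$ of one patch differ from each other by at most $C|Kz_\Gamma|_S$. Across an interface, $y^{j,F}=-y^{k,F}$. Starting from a Neumann face, we see that all these motions are bounded by $C|Kz_\Gamma|_S$. Starting then from a Dirichlet face, we obtain (5.6).

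Now take a patch with a Dirichlet face, say $\eta_d=0$. With $f$ from Lemma 5, let $w$ vanish on the other patches and have on this one the pull-back

$$\widehat w(\eta)=f(\eta_1)\cdots f(\eta_{d-1})\,(1-n\eta_d/p)_+^p\;e_1 .\tag{5.7}$$

The factor in $\eta_d$ is a spline, since $p/n$ is a knot. Its squared $L^2$ norm is at most $1/n$, and that of its derivative is at most $n$. Hence $\|w\|_{H^1}^2\le Cn$. The vector $w_\Gamma$ is supported at the face nodes of the Dirichlet face. So $Kw_\Gamma$ is $\omega^2w_\Gamma$ or $w_\Gamma$, and $|Kw_\Gamma|_S\le C\sqrt n$.

Write $g=\mathcal P_\chi Bw=B(w-z)$, with $z\in\ker A$. Let $z_1$ be the translation $e_1$ on the chosen patch, extended by zero. Since $g\perp Bz_1$,

$$\omega^2\Big|\sum_jf_j\Big|^{d-1}=|(Bz_1)^TBw|=|(Bz_1)^TBz|\le Cn^{d-1}\|z\| .$$

In the last step we used that there are at most $Cn^{d-1}$ nodes, and that all control points lie in the convex hull of the Bézier points of the fixed parametrizations. Finally, $E(g)\le Cn$, and (5.6) gives

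$$\sqrt{n\,\sigma_{\max}}\ge c\,|K(w-z)_\Gamma|_S\ge c\|z\|-C\sqrt n .$$

So $1+\sqrt{\sigma_{\max}}\ge c\|z\|/\sqrt n$, and Lemmas 3 and 5 conclude the proof. ∎

By Theorems 1 and 3, on such a domain the best constant in each upper bound of Theorem 1 is $e^{\Theta(p)}$.

Proposition 1 of [1] asserts, among other bounds, that $g^TB\widehat SB^Tg\le s_1\,g^TBSB^Tg$ on $\Lambda$, with $s_1$ independent of $p$. Its proof uses Korn's inequality on the Euclidean complement of the rigid motions, where the constant depends on the basis.

**Corollary 2.** *Let $\Omega=(0,1)^d$ be a single patch with the identity parametrization, $\partial\Omega_D=\partial\Omega$ and $\omega=1$. For the knot vector of Lemma 5 with $n=p+1$ and $p$ large,*

$$s_1\ge c\,p^{3-4d}(\pi/2)^{2(d-1)p}.$$

*Proof.* Here $B$ is the identity on the boundary coefficients. Take $w$ from (5.7), and let $g=\mathcal P_\chi w_\Gamma=(w-z)_\Gamma$. Write $z=z_0+R(x-x_c)$, where $z_0$ is constant, $R$ is skew-symmetric and $x_c$ is the centre of the cube.

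By symmetry, the boundary coefficients of the rotation $(x_d-\frac12)e_1-(x_1-\frac12)e_d$ are orthogonal to those of the translations. Testing $g$ with this rotation gives $\frac12|\sum f_j|^{d-1}\le Cn^{d-1}|R|$.

Affine functions minimize the $H^1$ seminorm for their boundary values, so $z_\Gamma^T\widehat Sz_\Gamma\ge c|R|^2$. Moreover $w_\Gamma^T\widehat Sw_\Gamma\le Cn$ and $g^TSg=|w_\Gamma|_S^2\le Cn$. Hence $\sqrt{s_1}\ge c|R|/\sqrt n-C$, which proves the claim for large $p$. ∎

**Remark 2.** These bounds do not conflict with the experiments of [1], where $p\le5$. The quantity $(\pi/2)^p/(4(p+1))$, which is the leading term of $|Z|$, exceeds one only from $p=8$ on. Moreover, $I-\mathcal P_\chi$ has rank $\dim\ker A$, so a large $\kappa$ of this origin need not cause a comparable increase in the number of iterations.

## 6 Conclusions

For fixed degree and under Assumptions 1–4, the worst-case condition number of AF-IETI has order $\ell^3$, $\ell^2$ or $\ell$, according to the scaling of the constraints. The estimate stated in [1] thus needs one more logarithm for Boolean constraints. It holds, and is sharp, once the Dirichlet rows are weighted by $\sqrt2$. For the scaled preconditioner it improves by exactly one logarithm. Neither preconditioner admits a polylogarithmic bound on general nested meshes, or a constant that is polynomial in the degree.

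Our results concern condition numbers, and we have not proved lower bounds for iteration counts. The exact exponential rate in $p$ and the case of uniformly refined non-conforming interfaces remain open.
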